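# Power Prediction in Large-scale Multiple Testing without Distributional Assumptions: A Branching Bootstrap Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A pilot experiment supplies $m$ observations for each of $p$ hypotheses. We wish to predict the fraction of hypotheses that will be rejected when the sample size is raised to $N=nm$. Existing guarantees take the test statistics to be exactly normal, or to follow another known parametric family. We allow every hypothesis its own arbitrary distribution, with no moment or smoothness conditions.

We show that the power of Student's $t$-test can be predicted with uniformly vanishing error if and only if $n=o(\min\{m,\log p\})$. The same condition suffices for every test that accepts when a vector of sums, of fixed dimension, lies in a closed convex set. For tests based on one sum, with $n$ fixed and $\log p\ll m\le p^{o(1)}$, we attain mean squared error $p^{-1/n+o(1)}$ over all distributions. This exponent is optimal even for normal data. The method continues a bootstrap with geometric multiplicities analytically in its thinning parameter.

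## 1 Introduction

In a microarray study, thousands of genes are measured on a small number of subjects. When few genes reach significance, the investigator must decide how many more subjects to enroll. The quantity needed for this decision is the future *positive rate* $PR$, the expected fraction of hypotheses rejected after the sample has been enlarged $n$ times.

Sarkar (2010) studied this problem for test statistics distributed exactly as $N(\mu_j,1)$. His Fourier estimator has mean squared error (MSE) at most of order $p^{-1/n}$, and he proposed applying it to gene expression data. Such data have unknown variances and are often skewed, discrete or heavy-tailed, in ways that differ between genes. The central limit theorem does not close this gap. The normal approximation has an error of order $m^{-1/2}$, which the Fourier estimator can magnify by a power of $p$.

It is therefore natural to ask whether power prediction depends on normality at all. We show that it does not.

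- *Range of prediction.* For the $t$-test under arbitrary distributions, consistent prediction is possible exactly when $N=o(m\min\{m,\log p\})$. The positive half holds for all convex acceptance regions (Theorems 4.1 and 4.4).
- *Fast rates.* If the future statistics do not concentrate near the boundary of the acceptance region, the MSE is at most $C\exp(-c\min\{m,\log p\}/n)$ (Theorem 4.2).
- *The Gaussian exponent.* For the test considered by Sarkar, and for $\log p\ll m\le p^{o(1)}$, the minimax exponent over all distributions equals the one over normal distributions (Theorems 4.3 and 4.4).

Earlier work is reviewed in §2. The model and the estimator are described in §3, and the results are stated in §4. Extensions and open questions are in §5, and the proofs are in §6.

## 2 Review

Power calculations from pilot data usually begin by deconvolving normal or noncentral $t$ statistics, as in Ferreira and Zwinderman (2006) and Ruppert *et al.* (2007). Sarkar (2010), following Jin (2008), estimated $PR$ directly. Faridani (2024) obtained polynomial rates and asymptotic normality for arbitrary effect sizes, allowing for publication bias. Brennan *et al.* (2020) gave conservative effect-size estimates from a pilot. Optimal rates for closely related deconvolution problems appear in Butucea and Tsybakov (2008) and Kim and Sen (2026). In all of these theories, the law of a statistic given its effect is known.

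The closest results in which $m$ matters concern coins. Tian *et al.* (2017) and Vinayak *et al.* (2019) estimate the distribution of the biases of $p$ coins from $m$ tosses of each. For $m$ up to a small power of $p$, the minimax Wasserstein error is of order $\max\{1/m,(m\log p)^{-1/2}\}$. Equating this with $N^{-1/2}$ gives our range of prediction. Our lower bounds are variants of these binomial and Gaussian arguments. The new results are the upper bounds, which show that arbitrary distributions can be extrapolated as far as coins can.

A logarithmic range also occurs in the prediction of unseen species (Good and Toulmin, 1956; Orlitsky *et al.*, 2016), where Polyanskiy and Wu (2019) use analytic continuation. The possibility of reaching $N$ near $m^2$ for unbounded data was suggested by the quadratic gain in quantum mean estimation (Kothari and O'Donnell, 2023).

Our resampling scheme is a Poissonized form of the finite population Bayesian bootstrap of Lo (1988). Extrapolation in a resampling parameter appears in Bickel and Yahav (1988) and Cook and Stefanski (1994). Our treatment of convex sets rests on a theorem of Kane (2014). Related anti-concentration bounds are proved by O'Donnell *et al.* (2019) and Fox *et al.* (2023).

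## 3 Methodology

### 3.1 The model

For $j=1,\dots,p$ we observe $m$ independent draws from an unknown distribution $P_j$ on an arbitrary measurable space. Different hypotheses are independent. The follow-up experiment has $N>m$ observations per hypothesis, and we write
$$n=N/m,\qquad s=\min\{m,\log p\},\qquad L=s/n .$$
The future test accepts when $\sum_{i\le N}h(X_i)\in A$, where $h$ is a measurable map into $\mathbb R^d$ and $A$ is a Borel set. Both are known, and both may depend on $j$ and $N$.

The *$z$-test* rejects when $|\sum X_i|>t\sqrt N$. Student's *$t$-test* with critical value $t$ corresponds to
$$h(x)=(x,x^2),\qquad A=\{(u,v):(N-1+t^2)u^2\le Nt^2v\}.$$
Both acceptance regions are closed and convex. So are those of Hotelling's $T^2$ and Pearson's goodness-of-fit test. The same holds for the two-sample $t$, Welch and one-way $F$ statistics with fixed critical values, if one observation consists of a fixed number of subjects from each group.

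From now on we replace each observation by its image under $h$, and we drop $j$ when possible. Let $g=1_{A^c}$ and $S_N=X_1+\dots+X_N$. The target is
$$PR=\frac1p\sum_{j=1}^pF(P_j),\qquad F(P)=E_P\,g(S_N).$$
Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$.

### 3.2 A branching bootstrap

For $\zeta\ge1$, put
$$q_k(\zeta)=\zeta^{-2}(1-1/\zeta)^{k-1},\qquad k\ge1 .$$
Draw a Poisson$(N/\zeta)$ number of observations $X_i$ from $P$. Give them independent geometric multiplicities $w_i$ with $\Pr(w_i=k)=\zeta q_k$. These are the surviving family sizes in a critical birth and death process. Set
$$W=\sum w_i,\qquad S=\sum w_iX_i,\qquad \pi_N=\frac{e^{-N}N^N}{N!}\ge\frac1{3\sqrt N},$$
and define
$$\Theta_0(\zeta)=\pi_N^{-1}E[g(S);\,W=N].\tag{3.1}$$
Then $\Theta_0(1)=F(P)$. When $\zeta$ is a large multiple of $n$, the pilot almost always holds enough observations to carry out the experiment. We must extrapolate from such $\zeta$ back to $1$.

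The characteristic function of $(S,W)$ at $(\xi,\theta)$ is $\exp\{-NE\psi_\zeta(\theta+\xi\cdot X)\}$. Summing a geometric series gives
$$\psi_\zeta(\alpha)=\sum_{k\ge1}q_k(\zeta)(1-e^{ik\alpha})=\frac1{\zeta-\frac12+\frac i2\cot(\alpha/2)},\tag{3.2}$$
with $\psi_\zeta(0)=0$. This has nonnegative real part for every complex $\zeta$ with $\operatorname{Re}\zeta>1/2$. Hence, *whatever $P$ may be*, the characteristic function stays bounded by one on a half-plane that contains $\zeta=1$ in its interior. This fact takes the place of normality.

We record some bounds for $\operatorname{Re}\zeta\ge3/4$. There
$$1-|1-1/\zeta|=\frac{2\operatorname{Re}\zeta-1}{|\zeta|(|\zeta|+|\zeta-1|)}\ge\frac1{4|\zeta|^2}.$$
Together with (3.2), this gives
$$\sum_k|q_k|\le4,\qquad \psi_\zeta'(0)=-i,\qquad|\psi_\zeta^{(l)}|\le C_l|\zeta|^{2l},\qquad \operatorname{Re}\psi_\zeta(\alpha)\ge\frac{\sin^2(\alpha/2)}{12|\zeta|^2}.\tag{3.3}$$

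### 3.3 Smoothing and the kernel

To pass from characteristic functions to a discontinuous $g$, we smooth $g$ slightly. The correct scale may be set by outliers too rare to appear in the pilot. We therefore make the choice of scale part of the experiment that is extrapolated.

Fix $\epsilon,\eta\in(0,1]$ and an integer $K\ge1$. Independently of the sample above, draw an anchor $X_0$ and a Poisson$(\epsilon N/\zeta)$ number of auxiliary observations $X_i'$ from $P$. With independent $t_i$ uniform on $(0,1)$, put
$$z_i=(X_i'-X_0)/\sqrt{t_i}.$$
Let $\mathcal E$ be the centered ellipsoid of least volume that contains the $z_i$, taken within their linear span. If no $z_i$ is nonzero, let $\mathcal E=\{0\}$.

For each $k\le d$, fix a smooth rotation-invariant density $\kappa_k$ supported in the unit ball of $\mathbb R^k$. Take linear coordinates in which $\mathcal E$ is that ball, and let $Z/\eta$ have density $\kappa_k$. Put $Z=0$ if $\mathcal E=\{0\}$. Let $J$ be the number of indices $i$ with $X_i-X_0\notin\mathcal E$, and define
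$$\Theta(\zeta)=\pi_N^{-1}E[g(S+Z);\,W=N,\ J\le K].\tag{3.4}$$

To estimate this, take the anchor and the two samples consecutively from the pilot, and score zero if more than $m$ observations are called for. Let $\hat\Theta(\zeta)$ be the resulting version of (3.4), in which the pilot is held fixed and all other randomness is averaged out.

Let $\sigma=s/8$, $\alpha_0=\arcsin(1/(64n))$ and $\Gamma=2K+C_0$, with $C_0$ as in Lemma 4.1. For $\zeta>16n+3/4$, define the kernel
$$\omega(\zeta)=\frac{e^{\sigma(\pi/2-\alpha_0)}}{\pi\,\zeta^{\Gamma+1}(\zeta-1)}\,\sin\Big(\sigma\operatorname{arccosh}\frac{\zeta-3/4}{16n}\Big).$$
The estimator is
$$\widehat{PR}=\frac1p\sum_{j=1}^pf_j,\qquad f_j=\int_{16n+3/4}^\infty\omega(\zeta)\,\hat\Theta_j(\zeta)\,d\zeta .\tag{3.5}$$

## 4 Estimation of PR

### 4.1 Estimating PR for convex acceptance regions

In this subsection we assume $L\ge1$, since otherwise a constant guess satisfies both theorems. The first lemma is the main analytic step.

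**Lemma 4.1** *There is $C_0=C_0(d)\ge1$ such that, for every $P$ and every Borel set $A$, the function $\Theta$ extends analytically to $\operatorname{Re}\zeta>1/2$, and*
$$|\Theta(\zeta)|\le B|\zeta|^{2K+C_0}\quad\text{for }\operatorname{Re}\zeta\ge3/4,\qquad B=C_0(24/\epsilon)^K(\epsilon\eta)^{-C_0}.$$

Let $\delta(P)=\Pr\{g(S_N+Z)\ne g(S_N)\}$, where $Z$ is constructed at $\zeta=1$, independently of $S_N$.

**Lemma 4.2** *The statistic $f$ in (3.5) satisfies $|f|\le Ce^{s/5}$ and*
$$|Ef-F(P)|\le2Be^{-L/512}+Ce^{-m/6}+Ce^{-\epsilon K/3}+\delta(P).$$

**Lemma 4.3** *Let $A$ be closed and convex, and let $\eta\le d^{-3/2}$. For every $P$ and every integer $R\ge2$,*
$$\delta(P)\le C\Big(\epsilon R+\sqrt{R^{-1}\log R}\Big).$$

These lemmas give the main result.

**Theorem 4.1** *Let the acceptance regions be closed and convex. With $\epsilon=L^{-9/10}$, $K=\lceil L^{19/20}\rceil$ and $\eta=d^{-3/2}$,*
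$$\sup_{P_1,\dots,P_p}E(\widehat{PR}-PR)^2\le C\Big(\frac n{\min\{m,\log p\}}\Big)^{1/2}.$$
*The supremum is over all distributions.*

This theorem allows the future statistic to have atoms at its critical value. The error is far smaller when such concentration is excluded.

**Theorem 4.2** *Let the acceptance regions be Borel sets. Suppose that each $P_j$ has a finite nonsingular covariance matrix $\Sigma_j$, and let $\operatorname{dist}_j$ be the distance in the norm $|x|_j=|(N\Sigma_j)^{-1/2}x|$. Suppose that for some $C_*,\gamma>0$,*
$$\frac1p\sum_j\Pr\nolimits_{P_j}\{\operatorname{dist}_j(S_N,\partial A)\le u\}\le C_*u^\gamma\qquad\text{for all }u>0.\tag{4.1}$$
*Take $\epsilon=1$, $K=\lceil c_1L\rceil$ and $\eta=e^{-c_1L}$, where $c_1=1/(1024(C_0+4))$. Then*
$$E(\widehat{PR}-PR)^2\le C\exp\Big(-c\,\frac{\min\{m,\log p\}}n\Big),$$
*with $C$ and $c$ depending only on $d$, $C_*$ and $\gamma$.*

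The estimator does not use $C_*$ or $\gamma$. For convex $A$, condition (4.1) holds with $\gamma=2/(d+1)$ whenever the standardized sums have uniformly bounded densities. Indeed, for $u\le1\le r$, the $u$-neighborhood of $\partial A$ has volume at most $Cr^{d-1}u$ inside the ball of radius $r$ about the mean, and the outside of that ball has probability at most $d/r^2$.

### 4.2 Estimating PR at the Gaussian rate

No smoothing is needed in either of the following cases.

(a) $d=1$, $A$ is a closed interval, and the distributions are arbitrary.

(b) $h$ takes values in $\mathbb Z^d\cap[-H,H]^d$ for an integer $H\ge1$, and $A$ is arbitrary.

Case (a) contains the $z$-test, the sign test and all nonrandomized Neyman–Pearson tests with finite log likelihood ratio. Case (b) contains the $t$-test on bounded counts. Put $B(M)=CMN$ in case (a) and $B(M)=(3NH)^{d/2}$ in case (b).

**Lemma 4.4** *In both cases, for any possible observations $x_1,\dots,x_M$ there is a complex measure $\beta$ on $[-\pi,\pi]^M$, of total variation at most $B(M)$, such that*
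$$g\Big(\sum_iw_ix_i\Big)1\Big\{\sum_iw_i=N\Big\}=\int e^{iw\cdot\alpha}\,\beta(d\alpha)\qquad\text{for all }w\in\mathbb Z_{\ge0}^M.\tag{4.2}$$
*Moreover, $|\Theta_0(\zeta)|\le6\sqrt N\,B(16N^4)$ for every $P$ and all $\operatorname{Re}\zeta\ge1/2$.*

Assume $m>\log p$, and put $m'=m-\sqrt{m\log p}$ and $n'=N/m'$. Define the complex weights $a_0=1-n'/\zeta$ and $a_k=n'q_k(\zeta)$ for $k\ge1$. With $M\sim\text{Poisson}(m')$, let
$$\tilde\Theta(\zeta)=\pi_N^{-1}\sum_{\substack{w\in\mathbb Z_{\ge0}^M\\ \sum w_i=N}}g\Big(\sum_iw_iX_i\Big)\prod_{i=1}^Ma_{w_i},$$
$$T=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=(n'+1)/2}\tilde\Theta(\zeta)\,\frac{p^{(\zeta-1)/n'}}{\zeta(\zeta-1)}\,d\zeta .$$
Let $\widetilde{PR}$ be the average over $j$ of $E[\operatorname{Re}T_j\,1\{M\le m\}\mid\text{pilot}]$.

**Theorem 4.3** *Let $m>\log p$. For all $P_1,\dots,P_p$,*
$$E(\widetilde{PR}-PR)^2\le C\,p^{-\frac1n\left(1-\sqrt{(\log p)/m}\right)}\times\begin{cases}N^{11}&\text{in case (a)},\\ N^3(3NH)^d&\text{in case (b)}.\end{cases}$$

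### 4.3 Minimax risk

For a class $\mathcal P$ of distributions of the raw data, let
$$\mathcal R(\mathcal P)=\inf_{\hat T}\ \sup_{P_1,\dots,P_p\in\mathcal P}E(\hat T-PR)^2 .$$

**Theorem 4.4** *Fix the critical value $t>0$.*

*(i) Consider the $t$-test or the $z$-test, and let $\mathcal P$ consist of the distributions on $\{-1,1\}$. For every $\kappa>0$ there is $c(\kappa,t)>0$ such that $\mathcal R(\mathcal P)\ge c(\kappa,t)$ whenever $n\ge\kappa\min\{m,\log p\}$ and $p,N$ are sufficiently large.*

*(ii) Consider the $z$-test with $n>1$ fixed, and let $\mathcal P=\{N(\mu,1):\mu\in\mathbb R\}$. Then $\mathcal R(\mathcal P)\ge p^{-1/n-o(1)}$, uniformly in $m$.*

Theorems 4.1, 4.3 and 4.4 together give the following.

**Corollary 4.1** *Let $\mathcal P$ be the class of all distributions on $\mathbb R$. Fix $t>0$ and let $p,N\to\infty$. For both the $t$-test and the $z$-test,*
$$\mathcal R(\mathcal P)\to0\quad\text{if and only if}\quad n=o(\min\{m,\log p\}).$$
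*For the $z$-test with $n>1$ fixed, $m/\log p\to\infty$ and $m=p^{o(1)}$,*
$$\mathcal R(\mathcal P)=p^{-1/n+o(1)}.$$

## 5 Extensions and further research

**Required replication multiplicity.** By Lemma 4.2, $|f_j|\le Cp^{1/5}$. Hoeffding's inequality therefore puts $\widehat{PR}$ within $p^{-1/5}$ of its mean, except with probability $2\exp(-cp^{1/5})$. The bias in Theorem 4.1 is at most $CL^{-1/4}$. So, with probability tending to one, an error bound of that order holds simultaneously for any $p$ candidate pairs of sample size and threshold. The design may then be chosen after seeing the predictions.

**Dependent hypotheses.** The upper bounds use independence across hypotheses only to control the variance. Suppose that $\operatorname{Var}(p^{-1}\sum u_j)\le1/p_*$ whenever each $u_j$ is a function of the $j$th pilot sample with $|u_j|\le1$. Then Theorems 4.1–4.3 hold with $p_*$ in place of $p$ in the tuning and in the bounds.

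**Some condition on the test is necessary.** Let $P$ be uniform on the graph of a random polynomial over the finite field $\mathbb F_q$. The pilot has the same law whether the polynomial is uniform among those of degree less than $m$, or among those of degree at most $m$. Consider the test that rejects when no polynomial of degree less than $m$ fits $N=m+1$ observations. Its average power is $0$ in the first case and $1-O(m^2/q)$ in the second. If the $q^2$ points are coded by distinct powers of $N+1$, this test depends on one real sum. Thus convexity cannot simply be dropped from Theorem 4.1, even for $N=m+1$.

**Open questions.** We do not claim that the rate in Theorem 4.1 is optimal. In particular, we do not know whether the $t$-test admits the rate $p^{-1/n+o(1)}$ over all real distributions. The constants have not been optimized, and the numerical performance of the estimators has not been studied.

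## 6 Appendix

We use John's theorem in the following form (John, 1948; Ball, 1992). The unit ball of $\mathbb R^k$ is the centered ellipsoid of least volume containing a given finite subset of it if and only if $\sum c_iu_iu_i^{\mathsf T}=I$ for some unit vectors $u_i$ in the subset and some $c_i>0$. At most $k(k+1)/2$ such vectors are needed. Consequently $\mathcal E$ is generated by at most $D=d(d+1)/2$ points on its relative boundary, and
$$Z\in\eta\,\mathcal E\subset\eta\sqrt d\,\operatorname{conv}\{0,\pm z_i\}.\tag{6.1}$$
We also use the Chernoff bound
$$\Pr\{\text{Poisson}(\mu)\ge x\}\le e^{-(x-\mu)^2/(2x)},\qquad x\ge\mu.\tag{6.2}$$

### 6.1 Proofs of Theorems 4.1 and 4.2

By Lemma 4.2, $\operatorname{Var}(\widehat{PR})\le Ce^{2s/5}/p\le Ce^{-3s/5}$. Since $m\ge s\ge L$, both this variance and the term $e^{-m/6}$ are $O(e^{-cL})$.

For Theorem 4.1, apply Lemma 4.3 with $R=\lceil L^{3/5}\rceil+1$. This gives $\delta(P)\le CL^{-3/10}\sqrt{\log(2L)}$. Also $\epsilon K\ge L^{1/20}$ and $\log B\le CL^{19/20}\log(2L)$. Lemma 4.2 now bounds the bias by $CL^{-1/4}$.

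For Theorem 4.2, the choice of $c_1$ gives $B\le Ce^{L/1024}$. At $\zeta=1$, the expected number of auxiliary points with $|z_i|_j>u$ is at most
$$NE|X'-X_0|_j^2/u^2=2d/u^2 .$$
Take $u=(d\eta)^{-1/2}$. By (6.1), $\Pr(|Z|_j>\sqrt\eta)\le2d^2\eta$. If $g(S_N+Z)\ne g(S_N)$, the segment between these two points meets $\partial A$. Hence
$$p^{-1}\sum_j\delta(P_j)\le2d^2\eta+C_*\eta^{\gamma/2}.$$
Every term in Lemma 4.2, averaged over $j$, is therefore $O(e^{-cL})$. □

### 6.2 Proof of Lemma 4.1

It suffices to prove the bounds conditionally on $X_0=x_0$, uniformly in $x_0$. Let $Q$ be the law of $X-x_0$. Let $\|\cdot\|_{\mathcal E}$ be the norm with unit ball $\mathcal E$, taken to be infinite off its span. Put
$$\lambda=\lambda(\mathcal E)=N\int\min\{1,\|y\|_{\mathcal E}^2\}\,Q(dy).$$

*Step 1: the law of the ellipsoid.* Write $a=1/\zeta$. The nonzero $z_i$ form a Poisson process of intensity $a\rho$, where $\rho$ is a finite measure not depending on $\zeta$. Since the $t_i$ are uniform, $\rho(\mathcal E^c)=\epsilon\lambda(\mathcal E)$, and $\rho$ gives no mass to the relative boundary of any centered ellipsoid.

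Almost surely, then, no point lies on the relative boundary of the ellipsoid generated by a set of other points. By John's theorem, there is exactly one set of $r\le D$ points that lie on the relative boundary of their own ellipsoid and leave all other points inside it. Summing over subsets by the Mecke formula for Poisson processes gives, for every $a>0$ and every bounded measurable $G$,
$$E\,G(\mathcal E)=\int G(\mathcal E)\,a^re^{-a\epsilon\lambda(\mathcal E)}\,d\nu .\tag{6.3}$$
Here $\nu$ is the finite measure $\sum_{r=0}^D\rho^{\otimes r}/r!$, restricted to tuples lying on the relative boundary of their own ellipsoid. It does not depend on $a$.

Now let $a$ be complex with $\operatorname{Re}a>0$. Applying (6.3) with $G=1$ and with $\operatorname{Re}a/2$ in place of $a$ yields
$$\int|a^re^{-a\epsilon\lambda}|\,e^{\epsilon\lambda\operatorname{Re}a/2}\,d\nu\le(2|a|/\operatorname{Re}a)^D.\tag{6.4}$$

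*Step 2: the continuation.* For $V\subset\mathbb R^d$, let $\tau_V$ be the image of the complex measure $NQ|_V\otimes q(\zeta)$ under $(y,k)\mapsto(ky,k)$. Define
$$\mu_{\rm in}=e^{-aNQ(\mathcal E)}\sum_{l\ge0}\frac{\tau_{\mathcal E}^{*l}}{l!},\qquad \mu_{\rm out}=e^{-aNQ(\mathcal E^c)}\sum_{l\le K}\frac{\tau_{\mathcal E^c}^{*l}}{l!}.$$
Let $\mu_Z$ be the law of $Z$ given $\mathcal E$, placed at $w=0$. For real $\zeta\ge1$, the points inside and outside $\mathcal E$ form independent Poisson processes, so
$$\Theta(\zeta)=\pi_N^{-1}\int a^re^{-a\epsilon\lambda}\Big[\int g(Nx_0+x)1\{w=N\}\,d(\mu_{\rm out}*\mu_{\rm in}*\mu_Z)(x,w)\Big]d\nu .\tag{6.5}$$
On $\operatorname{Re}\zeta>1/2$, all these series converge in total variation, locally uniformly in $\zeta$ and uniformly in $\mathcal E$ and $x_0$. Thus (6.5) defines the analytic continuation. For the rest of the proof, $\operatorname{Re}\zeta\ge3/4$.

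*Step 3: the outer points.* We have $NQ(\mathcal E^c)\le\lambda$. For $0<x\le1$, (3.3) gives
$$\|\mu_{\rm out}\|\le\sum_{l\le K}(4\lambda)^l/l!\le x^{-K}e^{4\lambda x}.$$
Taking $x=\epsilon/(24|\zeta|^2)$,
$$\|\mu_{\rm out}\|\le(24|\zeta|^2/\epsilon)^K\,e^{\epsilon\lambda/(6|\zeta|^2)}.\tag{6.6}$$

*Step 4: the inner points.* Let $\mu_{{\rm in},w}$ be the part of $\mu_{\rm in}$ whose last coordinate equals $w$. We claim that
$$\sup_w\|\mu_{{\rm in},w}*\mu_Z\|\le CN^{-1/2}\big(|\zeta|(1+\lambda)/\eta\big)^C.\tag{6.7}$$
Use coordinates in which $\mathcal E$ is the unit ball of $\mathbb R^k$. Center $\mu_{\rm in}$ by subtracting the real vector $N\int_{\mathcal E}y\,dQ$. Its Fourier transform becomes $e^{-\Lambda}$, where
$$\Lambda(\xi,\theta)=N\int_{\mathcal E}\big[\psi_\zeta(\theta+\xi\cdot y)+i\xi\cdot y\big]\,Q(dy),\qquad\operatorname{Re}\Lambda\ge0 .$$
We have $N\int_{\mathcal E}|y|^2dQ\le\lambda$, and hence $N\int_{\mathcal E}|y|\,dQ\le\sqrt{N\lambda}$. Using $\psi_\zeta'(0)=-i$ and the derivative bounds in (3.3),
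$$|\nabla_\xi\Lambda|\le C|\zeta|^4\big(|\theta|\sqrt{N\lambda}+|\xi|\lambda\big),\qquad|\partial_\xi^l\Lambda|\le C|\zeta|^{2|l|}\lambda\quad(2\le|l|\le d).\tag{6.8}$$
Next, $\sin^2(\theta/2)\le2\sin^2((\theta+u)/2)+u^2/2$. Apply this with $u=\xi\cdot y$ on $\mathcal E$, and bound $\sin^2(\theta/2)$ by one on $\mathcal E^c$. For $|\theta|\le\pi$, the last inequality in (3.3) gives
$$N\theta^2/\pi^2\le N\sin^2(\theta/2)\le24|\zeta|^2\operatorname{Re}\Lambda+(1+|\xi|^2)\lambda .$$
Put $U=|\zeta|(1+\lambda)(1+|\xi|)$. It follows that $1+N\theta^2\le CU^2(1+\operatorname{Re}\Lambda)$. Combining this with (6.8), for $|l|\le d$,
$$|\partial_\xi^le^{-\Lambda}|\le CU^C(1+N\theta^2)^{d/2}e^{-\operatorname{Re}\Lambda}\le\frac{CU^C}{1+N\theta^2}.$$
The integral of the last expression over $\theta$ is at most $CU^CN^{-1/2}$.

The centered measure $\mu_{{\rm in},w}*\mu_Z$ has a density $u$ with
$$\hat u(\xi)=\hat\kappa_k(\eta\xi)\,\frac1{2\pi}\int_{-\pi}^\pi e^{-iw\theta-\Lambda(\xi,\theta)}\,d\theta .$$
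By Cauchy–Schwarz and Plancherel, $\|u\|_1\le C\sum_{|l|\le d}\|\partial^l\hat u\|_2$. Since $\hat\kappa_k$ is a Schwartz function, (6.7) follows. If $k=0$, the integral over $\theta$ gives (6.7) directly.

*Step 5: conclusion.* Insert (6.6) and (6.7) into (6.5). The factor $N^{-1/2}$ cancels $\pi_N^{-1}$. Further,
$$(1+\lambda)^C\le C'(|\zeta|^2/\epsilon)^Ce^{\epsilon\lambda/(6|\zeta|^2)},\qquad\frac{\operatorname{Re}a}2\ge\frac1{3|\zeta|^2},\qquad\frac{2|a|}{\operatorname{Re}a}\le3|\zeta| .$$
By (6.4), the remaining integral is at most $(3|\zeta|)^D$. This proves the lemma. □

### 6.3 Proof of Lemma 4.2

*Size of the statistic.* For real $\zeta\ge1$, Fourier inversion and (3.3) give
$$\Pr(W=N)\le\frac1{2\pi}\int_{-\pi}^\pi e^{-N\theta^2/(12\pi^2\zeta^2)}d\theta\le C\zeta/\sqrt N .$$
Thus $0\le\hat\Theta(\zeta)\le C\zeta$. Also $\int\zeta|\omega(\zeta)|\,d\zeta\le e^{\pi\sigma/2}\le e^{s/5}$. Hence $|f|\le Ce^{s/5}$.

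*Running out of observations.* For $\zeta\ge16n$, the total size of the two samples is Poisson with mean at most $m/8$. Since $L\ge1$, we have $N\le m^2$. By (6.2),
$$|E\hat\Theta(\zeta)-\Theta(\zeta)|\le3me^{-3m/8}.$$
Therefore $|Ef-\int\omega\Theta|\le Ce^{-m/6}$.

*Extrapolation.* We use Carleman's device of inserting an exponential weight into Cauchy's formula. On the half-plane $\operatorname{Re}\zeta>3/4$, slit along $[16n+3/4,\infty)$, let
$$G(\zeta)=\Theta(\zeta)\,\zeta^{-\Gamma-1}\exp\Big\{\sigma\Big(\arcsin\frac{\zeta-3/4}{16n}-\alpha_0\Big)\Big\}.$$
Then $G(1)=\Theta(1)$. The real part of the arcsine lies in $[0,\pi/2]$, so $G(\zeta)=O(1/|\zeta|)$ by Lemma 4.1. Cauchy's formula therefore expresses $G(1)$ as an integral over the boundary of the slit half-plane.

For $x>1$ we have $\arcsin(x\pm i0)=\pi/2\pm i\operatorname{arccosh}x$. Hence the two sides of the slit together contribute $\int\omega\Theta$. On the vertical line the arcsine is purely imaginary. Consequently
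$$\Big|\Theta(1)-\int\omega\Theta\Big|\le\frac{Be^{-\sigma\alpha_0}}{2\pi}\int_{\mathbb R}\frac{dy}{1/16+y^2}\le2Be^{-L/512}.$$

*The value at one.* We have $\Theta(1)=E[g(S_N+Z);J\le K]$, where $J$ now refers to exactly $N$ observations. Given $X_0$ and $\mathcal E$, it is binomial with mean at most $\lambda$. By (6.4) with $a=1$,
$$E(1+\epsilon/2)^J\le Ee^{\epsilon\lambda/2}\le2^D.$$
Thus $\Pr(J>K)\le2^De^{-\epsilon K/3}$, and $|\Theta(1)-F(P)|\le2^De^{-\epsilon K/3}+\delta(P)$. Adding the three errors proves the lemma. □

### 6.4 Proof of Lemma 4.3

We use two published inequalities.

- (Esseen, 1968.) For independent identically distributed real variables $Y_1,Y_2,\dots$,
$$\sup_x\Pr\Big(x\le\sum_{i\le l}Y_i\le x+1\Big)\le C\big[\,l\,E\min\{1,(Y_1-Y_2)^2\}\big]^{-1/2}.$$
- (Kane, 2014, Proposition 3.) Call a subset of $\{-1,1\}^R$ *unate* if its indicator is increasing or decreasing in each coordinate. Consider a union of $k\ge2$ unate sets and a uniform random point. The expected number of coordinates whose flip changes membership in the union is at most $C\sqrt{R\log k}$.

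Let $C_1\ge1$ be a large absolute constant. For independent $X,X'\sim P$, put
$$\Xi=\big\{\xi:NE\min\{1,(\xi\cdot(X-X'))^2\}\le C_1R\big\},$$
$$\Xi^\circ=\{z:|\xi\cdot z|\le1\text{ for all }\xi\in\Xi\}.$$
The set $\Xi$ is closed and contains a neighborhood of zero. Hence $\Xi^\circ$ is compact, convex and symmetric.

*Step 1: $Z$ usually lies in $\Xi^\circ$.* Choose $\xi_1,\dots,\xi_d$ in $\Xi_r=\Xi\cap\{|\xi|\le r\}$ with the largest absolute determinant. By Cramer's rule, every $\xi\in\Xi_r$ is a combination of these vectors with coefficients in $[-1,1]$.

The expected number of auxiliary points with $|\xi_l\cdot z_i|>1$ is
$$\epsilon NE\min\{1,(\xi_l\cdot(X'-X_0))^2\}\le C_1\epsilon R.$$
Outside an event of probability $dC_1\epsilon R$, we therefore have $|\xi\cdot z_i|\le d$ for all $i$ and all $\xi\in\Xi_r$. Let $r\to\infty$. By (6.1) and $\eta\le d^{-3/2}$,
$$\Pr(Z\notin\Xi^\circ)\le dC_1\epsilon R.\tag{6.9}$$
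If $N\le C_1R$, then $\Xi=\mathbb R^d$ and $\Xi^\circ=\{0\}$, and the lemma follows. Assume from now on that $N>C_1R$.

*Step 2: resampled blocks move the sum.* Form $R$ disjoint blocks of $\lfloor N/R\rfloor\ge N/(2R)$ terms of $S_N$. Let $U_b$ be the sum of block $b$, let $U_b'$ be an independent copy, and put $V_b=U_b'-U_b$.

For $\xi\notin\Xi$, Esseen's inequality gives $\Pr(|\xi\cdot V_b|\le2)\le1/2$, provided $C_1$ is large enough. By symmetry, $\Pr(\xi\cdot V_b>2)\ge1/4$. Half-spaces have VC dimension $d+1$. By the Vapnik–Chervonenkis inequality, with probability at least $1-C/\sqrt R$,
$$\#\{b:\xi\cdot V_b>2\}\ge R/8\qquad\text{simultaneously for all }\xi\notin\Xi .\tag{6.10}$$

*Step 3: resampled blocks seldom leave a convex set.* For every closed convex set $A'$,
$$E\,\#\{b:S_N\in A',\ S_N+V_b\notin A'\}\le C\sqrt{R\log R}.\tag{6.11}$$
To see this, condition on the unordered pairs $\{U_b,U_b'\}$ and on the terms outside the blocks. Then $S_N=v_0+\sum_be_bv_b$, with fixed vectors $v_b$ and independent uniform signs $e_b$. Adding $V_b$ flips $e_b$.

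The complement of $A'$ is a union of half-spaces $\{x:\xi\cdot x>u\}$. Group them according to the pattern $(1\{\xi\cdot v_b\ge0\})_{b\le R}$. By Sauer's lemma there are at most $(R+1)^d$ patterns. The union within each group is a unate set of sign vectors. Kane's inequality now gives (6.11).

*Step 4: conclusion.* Suppose that $Z\in\Xi^\circ$, that (6.10) holds, and that $g(S_N+Z)\ne g(S_N)$.

If $S_N\in A$, choose $\xi$ with $\xi\cdot(S_N+Z)>\sup_{x\in A}\xi\cdot x$. Then $\xi\cdot Z>0$, and we rescale $\xi$ so that $\xi\cdot Z=2$. This forces $\xi\notin\Xi$. By (6.10), at least $R/8$ of the points $S_N+V_b$ lie outside $A$.

If $S_N\notin A$, then $S_N+Z\in A$, so $S_N$ belongs to the closed convex set $A+\Xi^\circ$. Choose $\xi$ with $\xi\cdot S_N>\sup_{x\in A}\xi\cdot x$. Then $\xi\cdot Z<0$, so we may rescale $\xi$ to make $\max_{z\in\Xi^\circ}\xi\cdot z=2$. Again $\xi\notin\Xi$. By (6.10), at least $R/8$ of the points $S_N+V_b$ lie outside $A+\Xi^\circ$.

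By (6.11) and Markov's inequality, each of these two outcomes has probability at most $C\sqrt{R^{-1}\log R}$. Adding (6.9) and the probability that (6.10) fails completes the proof. □

### 6.5 Proof of Theorem 4.3

Sorting (3.1) by the number of observations drawn gives
$$\Theta_0(\zeta)=\frac{e^{-N/\zeta}}{\pi_N}\sum_{k=1}^N\frac{N^k}{k!}\sum_{\substack{w_1,\dots,w_k\ge1\\ \sum w_i=N}}\ \prod_iq_{w_i}(\zeta)\;Eg\Big(\sum_iw_iX_i\Big),\tag{6.12}$$
which is analytic for $\zeta\ne0$.

Suppose first that the pilot is unlimited. In $E\tilde\Theta(\zeta)$, sum over the number of coordinates with $w_i=0$. Since $m'n'=N$ and $e^{-m'+m'a_0}=e^{-N/\zeta}$, the result is (6.12). Thus $E\tilde\Theta=\Theta_0$.

By (4.2),
$$\tilde\Theta(\zeta)=\pi_N^{-1}\int\prod_{i=1}^M\big(1-n'\psi_\zeta(\alpha_i)\big)\,\beta(d\alpha).$$
On the line $\operatorname{Re}\zeta=(n'+1)/2$, formula (3.2) shows that either $\psi_\zeta=0$ or $\operatorname{Re}(1/\psi_\zeta)=n'/2$. Every factor therefore has modulus one. Since $n'-1\ge1/m$, integrating along this line gives
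$$|T|\le3m\sqrt N\,B(M)\,p^{1/2-1/(2n')}.\tag{6.13}$$

In $ET$, move the contour to $\operatorname{Re}\zeta=1/2$, as Lemma 4.4 permits. The residue at $1$ is $F(P)$, so
$$|ET-F(P)|\le6\sqrt N\,B(16N^4)\,p^{-1/(2n')}.$$
By (6.2), in both cases
$$E[B(M);M>m]\le B(m)\Pr(M\ge m)\le B(m)p^{-1/2}.$$
Discarding the event $M>m$ thus adds at most $3m\sqrt N\,B(m)p^{-1/(2n')}$ to the bias. By (6.13), the same quantity bounds the standard deviation of $\widetilde{PR}$. The MSE is therefore at most
$$CN\big[B(16N^4)^2+m^2B(m)^2\big]\,p^{-1/n'}.$$
Substituting the values of $B(\cdot)$ and $n'$ proves the theorem. □

### 6.6 Proof of Lemma 4.4

The indicator $1\{\sum w_i=N\}$ has a representation of the form (4.2) with total variation one. Products of functions correspond to convolutions of measures. It therefore suffices to represent $g(\sum w_ix_i)$ on the set $\sum w_i=N$.

In case (b), the sum lies in a box of at most $(3NH)^d$ lattice points. Expand $g$ in the discrete Fourier series of that box. By Parseval and Cauchy–Schwarz, the coefficients have $\ell^1$ norm at most $(3NH)^{d/2}$.

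In case (a), $g$ is a sum of at most two indicators of open half-lines. Since $\sum w_i=N$, each has the form $1\{w\cdot y>0\}$ for some $y\in\mathbb R^M$. We replace $y$ by an integer vector, using the classical argument for threshold functions (Muroga, 1971). Consider the finite system
$$w\cdot v\ge1\ \text{ when }w\cdot y>0,\qquad w\cdot v\le0\ \text{ otherwise}.$$
A large multiple of $y$ satisfies it. A point on a minimal face of this polyhedron is obtained by solving a nonsingular square subsystem with equality and setting the remaining coordinates to zero. All determinants in Cramer's rule are at most $(N+1)^M$ in absolute value. Clearing the denominator gives an integer solution $v$ with $|w\cdot v|\le V=(N+1)^{M+1}$.

Thus $1\{w\cdot y>0\}=1\{1\le w\cdot v\le V\}$. The Fourier transform of this integer interval is a Dirichlet kernel, whose $L^1$ norm is at most $C\log V\le CMN$. This proves (4.2).

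Now let $P$ have atoms $x_1,\dots,x_M$ with masses $u_1,\dots,u_M$. The total multiplicities of the different atoms are independent. By (4.2) and analytic continuation,
$$\Theta_0(\zeta)=\pi_N^{-1}\int\exp\Big\{-N\sum_iu_i\psi_\zeta(\alpha_i)\Big\}\beta(d\alpha),\qquad\operatorname{Re}\zeta>1/2 .$$
By (3.2), $|\Theta_0(\zeta)|\le3\sqrt N\,B(M)$.

For general $P$ we interpolate in $1/M$, a device due to Ehlich and Zeller (1964) and used in this form by Chen *et al.* (2024). Let $\hat P_M$ be the empirical distribution of $M$ draws from $P$. By (6.12), $\Theta_0(\zeta;P)$ is a sum of integrals of bounded functions against $P^{\otimes k}$ with $k\le N$. Sorting index tuples by their coincidences shows that
$$E\,\Theta_0(\zeta;\hat P_M)=G(1/M)$$
for a polynomial $G$ of degree at most $N$, with $G(0)=\Theta_0(\zeta;P)$.

Let $M_0=4N^2$, and let $\|G\|$ be the maximum of $|G|$ on $[0,1/M_0]$. Every point of this interval is within $M_0^{-2}$ of some $1/M$ with $M_0\le M\le M_0^2$. Markov's polynomial inequality gives $\|G'\|\le2N^2M_0\|G\|$. Hence
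$$\|G\|\le3\sqrt N\,B(M_0^2)+\|G\|/2 .$$
This is the claimed bound. It extends to $\operatorname{Re}\zeta=1/2$ by continuity. □

### 6.7 Proof of Theorem 4.4

We use two priors, under each of which the $P_j$ are independent and identically distributed. Under either prior, $\operatorname{Var}(PR)\le1/p$. Suppose that the two laws of the whole pilot are within $1/2$ in total variation, and that the prior means of $PR$ differ by $\Delta$, where $\Delta\sqrt p\to\infty$. Then Chebyshev's inequality and Le Cam's two-point argument give $\mathcal R\ge c\Delta^2$.

*(i)* Let $a(u)=\Pr\{|N(u,1)|\le t\}$, whose Fourier transform is $\hat a(\xi)=2e^{-\xi^2/2}\sin(t\xi)/\xi$. For $\Omega>0$, put
$$k(u)=\operatorname{Re}\frac{e^{i\Omega u}}{(u+i)^2},\qquad I(\Omega)=\int a(u)k(u)\,du=-\int_0^\infty xe^{-x}\hat a(\Omega+x)\,dx .$$
Since $(1-d/d\Omega)^2I=-\hat a$, the function $I$ does not vanish identically on any half-line. Fix $\Omega\ge2/\sqrt\kappa$ with $I(\Omega)\ne0$.

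Closing the contour in the upper half-plane shows that $\int k=0$. The positive and negative parts of $k$ therefore have a common mass $v>0$. Normalize them to obtain two priors for $u$. Given $u$, let $P$ put mass $(1\pm\sin(u/\sqrt N))/2$ at $\pm1$.

For either test, the acceptance probability tends to $a(u)$ by the central limit theorem. By dominated convergence, $\Delta\to|I(\Omega)|/v>0$.

For $x\in\{-1,1\}^m$, the likelihood $\ell_x(\alpha)=\prod_i(1+x_i\sin\alpha)/2$ is entire. Since $|1\pm\sin(\alpha+iy)|=\cosh y\pm\sin\alpha$, we have $\sum_x|\ell_x(\alpha+iy)|=\cosh^my$. Shifting the contour of the complex integral by $i\sqrt Ny$ gives, for every $y>0$,
$$\sum_x\Big|\int\ell_x(u/\sqrt N)\,k(u)\,du\Big|\le\pi e^{-\Omega\sqrt Ny}\cosh^my .$$
If $n\ge\kappa m$, then $\Omega\sqrt N\ge2m$, and the right side tends to zero as $y\to\infty$. If $n\ge\kappa\log p$, take $y=\Omega\sqrt N/m$ and use $\cosh y\le e^{y^2/2}$. The right side is then at most $\pi e^{-\Omega^2n/2}\le\pi p^{-2}$. In both cases the laws of the whole pilot are within $\pi/(vp)$ in total variation. This proves (i).

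*(ii)* Write $P_j=N(\theta_j/\sqrt m,1)$. The pilot reduces by sufficiency to scores $N(\theta_j,1)$, and the future scores are $N(\sqrt n\theta_j,1)$. Let $\phi_v$ be the $N(0,v)$ density and let $e_0=e^{-v\Omega^2/2}$. Use the prior densities
$$\phi_v(\theta)\qquad\text{and}\qquad\phi_v(\theta)\big[1+\tfrac12(\cos\Omega\theta-e_0)\big].$$
Under the first prior, $\theta$ given a pilot score is normal with variance $v/(1+v)$. The likelihood ratio of one score therefore differs from one by at most $e_1=\exp\{-v\Omega^2/(2+2v)\}$.

Let $b=\sqrt n\,v/(1+nv)$. Choose the least $\Omega>0$ with $e_1^2\le1/(4p)$ and $\sin(b\Omega t)=1$. Then $\Omega^2\sim(1+1/v)\log p$. The $\chi^2$ divergence for the whole pilot is at most $e^{1/4}-1$, so the total variation distance is below $1/2$.

Conditioning on the future score gives
$$2\Delta=\Big|e^{-v\Omega^2/(2+2nv)}\int_{-t}^t\phi_{1+nv}(y)\cos(b\Omega y)\,dy\Big|+O(e_0).$$
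Integration by parts shows that the integral equals $2\phi_{1+nv}(t)/(b\Omega)+O(\Omega^{-2})$. Hence
$$\Delta^2=p^{-(1+v)/(1+nv)+o(1)},$$
which is much larger than $1/p$ because $n>1$. Since $v$ can be taken arbitrarily large, (ii) follows. □
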